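# Lossless Planning and Learning with Many Thresholded Lexicographic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many tasks rank their objectives and require each one to reach a threshold within every episode. The standard solution appends the accumulated rewards to the state, at a cost exponential in the number $K$ of objectives. Cheaper approximations are of little use if they lose value, because any loss on an important objective outweighs all gains below it. We give a dynamic program that loses no value. Once the normalized thresholds are relaxed by $\varepsilon$, its policy is lexicographically at least as good as the best policy for the exact thresholds. The running time is $N^{O(\varepsilon^{-2}\log K)}$ on inputs of size $N$. Under Gap-ETH, this exponent is optimal in both $K$ and $\varepsilon$. We also exhibit tasks that the method solves in polynomial time although every state augmentation with the same guarantee, deterministic or randomized, has superpolynomial size. Finally, we give a learner that meets the longest surely satisfiable prefix of the thresholds, up to $\varepsilon$, in all but a bounded number of episodes.

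## 1 Introduction

A user with several objectives can often say which ones matter most and how much of each is enough. *Thresholded Lexicographic Ordering* (TLO) turns these two judgments into a preference: clip each objective at its threshold, then compare outcomes in order of importance [1].

A threshold can apply to the expected return or to the return of each episode. Tercan and Prabhu [2] consider both readings. They define their problem through expected returns, while their maze experiments count the episodes that satisfy each objective. Their Appendix D.3 solves the per-episode problem by storing the remaining budgets in the state. For several budgets, they point out two difficulties and call for more efficient methods. One must search for the longest prefix of constraints that can be met together, and a learner cannot tell an infeasible prefix from one that it has not yet mastered.

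There is a third difficulty: the augmented state has one coordinate per threshold. To our knowledge, all published general algorithms that achieve small slack on per-episode criteria take time exponential in $K$.

Compressing the accumulated reward is the natural response, but lexicographic preferences make this delicate. A random summary is occasionally wrong. A policy that trusts it may meet the first threshold with probability $1-\delta$ when probability one was possible. It then ranks below every policy that meets this threshold surely, however small $\delta$ is. We therefore ask for *lossless* algorithms, which may relax the thresholds slightly but give up no probability and no value.

***Our Contributions.***

1. We show that a lossless state augmentation can require $H^{\Omega(K)}$ states for horizon $H$, even with constant slack and randomized updates (Proposition 4.1).
2. Our main result is a lossless algorithm that avoids this barrier (Theorem 5.2). It handles every monotone lexicographic utility of the accumulated rewards in time $N^{O(\varepsilon^{-2}\log K)}$. This covers almost-sure constraints, anytime constraints and expected scalarized return. The planner uses a random summary, and the agent chooses the outcomes of the summary's coin flips at run time.
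3. We prove that the exponent $\varepsilon^{-2}\log K$ is optimal under Gap-ETH, already for deterministic environments (Theorem 5.4).
4. We remove the outer search over prefixes, both for target satisfaction rates (Proposition 6.1) and for learning in an unknown environment (Theorem 6.2).

## 2 Related Work

Gábor et al. [1] introduced thresholded lexicographic Q-learning. Tercan and Prabhu [2] identified tasks on which it fails and proposed projecting policy gradients onto hypercones. Skalse et al. [3] and Qiu et al. [4] give further algorithms for lexicographically ordered expected returns. Shakerinava et al. [5] justify lexicographic vector utilities axiomatically.

Geibel [6] used state augmentation for per-episode constraints. Randour et al. [7] solve multi-dimensional percentile queries on accumulated costs in exponential time. The closest results to ours are those of McMahan and Zhu [8] and McMahan [9]. They show that exact constraints are NP-hard, and they obtain optimal value with a small constraint violation. Their running times are polynomial for a constant number of constraints and exponential in that number. Peng et al. [10] approximate the expected scalarized return of a continuous utility, also in time exponential in $K$. For deterministic graphs, Li et al. [11] obtain a polylogarithmic multiplicative violation of many budgets in quasi-polynomial time, which Carlson et al. [12] show is nearly optimal.

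Our algorithm draws on several known ideas.

- Approximating an average by $O(\varepsilon^{-2}\log K)$ samples is the empirical method, used for games by Lipton et al. [13]. Ben-Eliezer and Yogev [14] showed that sampling withstands adaptive inputs.
- Choosing coin outcomes by a potential is the method of pessimistic estimators [15].
- Dividing a failure allowance among successors resembles the recursion for quantile MDPs [16].

The new step is to apply such an allowance to the algorithm's own coins, separately for each outcome of the environment, and to couple it with the potential at run time. This makes the failure event impossible.

Deterministic merge-and-reduce summaries [17] offer another route to a lossless method, but they add powers of $\log H$ to the exponent. Proposition 4.1 adapts Wang's lower bound for deterministic approximate counting [18]. Our hardness proof uses the square-root grouping familiar from free games [19].

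## 3 Background

**Multiobjective Markov Decision Process (MOMDP).** A MOMDP has finite state and action sets $S$ and $A$, an initial state $s_0$, transition probabilities $P(s,a,s')$, rewards $\mathbf R(s,a,s')\in\mathbb R^K$ with $K\ge2$, and a discount $\gamma\in(0,1]$. Episodes last $H$ steps. Terminal states are absorbing and give zero reward. Write
$$r_t=\gamma^t\mathbf R(s_t,a_t,s_{t+1}),\qquad G_t=\sum_{i<t}r_i .$$
Policies may be randomized and history dependent. A history is *possible* if all its transitions have positive probability. We scale the rewards so that
$$\sum_{t<H}\|r_t\|_\infty\le1\quad\text{on every possible episode.}\tag{1}$$
If the original rewards lie in $[-1,1]^K$, a slack of $\varepsilon$ is thus at most $\varepsilon\min\{H,1/(1-\gamma)\}$ in the original units.

The *direction* of a reward $r\ne0$ is $r/\|r\|_\infty$, and the direction of $0$ is $0$. Let $n\le|S|^2|A|$ be the number of distinct directions.

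**Lexicographic Utilities.** Let $\preceq$ be the lexicographic order on $\mathbb R^D$. Maxima and minima of utility vectors refer to this order. It is total, and it is preserved by sums and by multiplication with nonnegative scalars.

A *monotone utility* is a family of functions $u_t(s,a,s',x)\in\mathbb R^D$, for $0\le t<H$, such that $x\le x'$ coordinatewise implies $u_t(s,a,s',x)\preceq u_t(s,a,s',x')$. We assume no continuity, concavity or boundedness. The value of a policy *with slack* $\varepsilon$ is
$$U_\varepsilon(\pi)=\mathbb E_\pi\sum_{t<H}u_t(s_t,a_t,s_{t+1},G_{t+1}+\varepsilon\mathbf 1).$$
We call $\pi$ *lossless with slack $\varepsilon$* if $U_\varepsilon(\pi)\succeq\max_{\pi'}U_0(\pi')$. The input size $N$ counts $H$ in unary.

Given thresholds $\tau\in\mathbb R^K$, let $\Lambda(x)$ be the largest $i\in\{0,\dots,K\}$ such that $x_k\ge\tau_k$ for all $k\le i$. The following utilities are monotone.

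- *Satisfaction probabilities.* The last step pays the vector $(\mathbb 1\{\Lambda(G_H)\ge i\})_{i\le K}$.
- *Clipped returns.* The last step pays $(\min\{G_{H,k},\tau_k\})_{k\le K}$, or any other utility that respects the TLO order on episodes.
- *Hard constraints.* The first coordinate pays $-1$ for each violated threshold, checked at the last step or at every step.
- *Expected scalarized return.* The last step pays a nondecreasing scalar function of $G_H$.

An unconstrained objective can be appended as a last coordinate of $u_t$ that ignores $x$. It is then subject to neither (1) nor the slack.

## 4 State Augmentation for TLO

Appending $G_t$ to the state restores the Bellman equation. Put $V_H=0$ and
$$V_t(s,x)=\max_a\sum_{s'}P(s,a,s')\big[u_t(s,a,s',x+r)+V_{t+1}(s',x+r)\big],\tag{2}$$
where $r=\gamma^t\mathbf R(s,a,s')$. By backward induction and the properties of $\preceq$ listed above, $V_0(s_0,0)=\max_{\pi'}U_0(\pi')$. The cost of this method is the number of values that $x$ can take.

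### 4.1 Shortcomings of State Augmentation

One might hope to replace $G_t$ by a smaller summary. We say that a policy *has $M$ memory states* if it maintains $\mu_t\in\{1,\dots,M\}$ as follows. The distribution of $a_t$ depends only on $(t,s_t,\mu_t)$, and the distribution of $\mu_{t+1}$ depends only on $(t,s_t,\mu_t,a_t,s_{t+1})$. This includes every Markov policy on an augmented state space $S\times\{1,\dots,M\}$, whether the summary is rounded, sampled or learned.

**Proposition 4.1.** *For all integers $d,T\ge1$, there is a MOMDP with $K=2d$, $H=4T+1$, $n\le2^{d+1}$ and size $\mathrm{poly}(2^d,T)$ in which some policy meets all thresholds with probability one. Every policy that meets them with probability one and slack $\varepsilon<1/32$ has more than $\frac12(T/16)^{d/2}$ memory states.*

The proof is in Appendix B. The bound concerns what the agent must remember while it acts. Remembering $G_t$ along a single episode is cheap, and only tabulating its values is expensive. Our approach separates these two costs.

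## 5 Credit-Based Bellman Approach for TLO

**Summary and Potential.** Fix a rational $\varepsilon\in(0,1]$. Set $\lambda=\varepsilon/68$ and $m=\lceil272\,\varepsilon^{-2}\ln(32K)\rceil$. For a reward $r$ with direction $e$, let
$$w=\|r\|_\infty,\qquad p=mw-\lfloor mw\rfloor .$$
A *summary* is a multiset $c$ of directions. It represents the vector $z(c)=\frac1m\sum_{e\in c}e$. When $r$ is received, a *coin* $b\in\{0,1\}$ is set, and $\lfloor mw\rfloor+b$ copies of $e$ are added to the summary. The update would be unbiased if $b$ were $1$ with probability $p$.

An *annotated history* $h$ is a possible history together with an arbitrary coin for each step. It determines a summary $c(h)$. With $\xi_i=b_i-p_i$, the *potential* of an annotated history of length $t$ is
$$\Phi(h)=\frac{m+\sum_{i<t}\xi_i}{16m}+\frac1{32K}\sum_{k=1}^K\sum_{\sigma=\pm1}\prod_{i<t}\big(1+\sigma\lambda\xi_ie_{i,k}\big).\tag{3}$$
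For a given next transition, let $h^b$ be the extension of $h$ by that transition and coin $b$.

**Lemma 5.1.** *The potential is nonnegative and equals $1/8$ at time zero. Moreover:*

*(a) for every possible next transition, $(1-p)\Phi(h^0)+p\,\Phi(h^1)=\Phi(h)$;*

*(b) if $\Phi(h)<1$, then $|c(h)|<16m$ and $\|z(c(h))-G_t\|_\infty\le\varepsilon/2$.*

**The Credit Equation.** Averaging over the coins would let inaccurate summaries affect the value. Minimizing over them would let an adversary corrupt the summary. We minimize, but give the planner a limited *credit* with which it can waive coin outcomes.

Let $J=4H$. A *split* of a credit $j\in\{0,\dots,J-1\}$ is a pair $(j_0,j_1)\in\{0,\dots,J\}^2$ such that
$$(1-p)j_0+p\,j_1\le j .$$
Outcome $b$ is *waived* if $j_b=J$. The pair $(j,j)$ is always a split, and no split waives both outcomes.

The table is indexed by time, state, credit and a summary of size at most $16m$. Let $c^b$ be the update of $c$ under coin $b$, with $c^b=c$ if the update would exceed this size. Put $W_H=0$ and
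$$W_t(s,c,j)=\max_a\sum_{s'}P(s,a,s')\max_{\text{splits of }j}\ \min_{b:\,j_b<J}\Big[u_t\big(s,a,s',z(c^b)+\tfrac\varepsilon2\mathbf1\big)+W_{t+1}(s',c^b,j_b)\Big].\tag{4}$$
Here $p$ and $c^b$ are those of the reward $\gamma^t\mathbf R(s,a,s')$. Every successor $s'$ receives the full credit $j$, so the planner can never waive an outcome of the environment, however rare it is.

**Algorithm 1: Credit Value Iteration (CVI)**

*Planning.* Compute (4) backward in time, storing the maximizing actions and splits. Report $W=W_0(s_0,\emptyset,2H)$.

*Execution.* Start with the empty history $h$ and credit $j=2H$. At each time $t$:

1. Take the action stored at $(t,s_t,c(h),j)$ and observe $s_{t+1}$.
2. Read the split $(j_0,j_1)$ stored for this successor.
3. Choose the $b\in\{0,1\}$ that minimizes $j_b/J+\Phi(h^b)$.
4. Set $h\gets h^b$ and $j\gets j_b$.

**Theorem 5.2.** *For every MOMDP satisfying (1) and every monotone utility, CVI returns a vector $W$ and a deterministic policy $\pi$ such that*
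$$\max_{\pi'}U_0(\pi')\ \preceq\ W\ \preceq\ U_\varepsilon(\pi).$$
*Planning takes $(n+1)^{O(\varepsilon^{-2}\log K)}\,\mathrm{poly}(N)$ arithmetic operations and utility evaluations. For rational data and a rational utility computable in polynomial time, a bound of the same form holds for bit operations.*

The proofs of Lemma 5.1 and Theorem 5.2 are in Appendix C. The left inequality holds because the initial credit suffices to waive all inaccurate summaries. The planner cannot see which summaries are inaccurate, and it may spend its credit differently. The right inequality holds because, however the credit is spent, step 3 always finds an outcome that is both accurate and not waived.

For feasible hard constraints followed by an ordinary reward, the theorem says two things. No episode of $\pi$ violates any constraint by more than $\varepsilon$. The expected reward of $\pi$ is also at least that of the best exactly feasible policy.

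**Remark 5.3.** In Proposition 4.1, take $\varepsilon=1/40$ and $d=\lceil\log T/\log\log T\rceil$. CVI then runs in time $2^{O(d\log d)}\mathrm{poly}(T)=\mathrm{poly}(T)$. Every state augmentation with the same guarantee has $T^{\Omega(\log T/\log\log T)}$ states.

**Optimality of the Running Time.** We use the Gap Exponential Time Hypothesis (Gap-ETH) [20, 21] in its standard bounded-occurrence form. It asserts that there are constants $c_0,\eta>0$ and an integer $d_0$ for which the following task cannot be solved in time $O(2^{c_0L})$. The input is a 3-CNF formula with $L$ clauses, each variable occurring at most $d_0$ times. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\eta L$ clauses.

**Theorem 5.4.** *Under Gap-ETH, there are constants $\kappa,\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, no algorithm running in time $O(N^{\kappa\varepsilon^{-2}\log K})$ distinguishes the following cases for deterministic MOMDPs satisfying (1):*

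- *some episode meets all thresholds;*
- *every episode misses some threshold by more than $\varepsilon$.*

The proof is in Appendix D. Running a lossless policy once distinguishes the two cases. Hence the exponent in Theorem 5.2 is optimal up to a constant factor.

## 6 Using Credit Value Iteration in RL

**Target Rates.** A user may also rank targets on averages, such as meeting a deadline in 90% of episodes. Let $f_1,\dots,f_D$ be scalar monotone utilities whose episode totals lie in $[0,1]$, with or without slack. Let $\theta\in[0,1]^D$ be their targets. After rescaling, this includes the thresholds on expected returns in [2].

Fix a feasible, possibly empty, set of hard constraints. Let $i^\circ$ be the largest $i$ such that, without slack, a single policy meets the hard constraints surely and the first $i$ targets in expectation.

**Proposition 6.1.** *Let $\delta\in(0,1]$ and $T=\lceil4\delta^{-2}\ln(2D)\rceil$. Without knowing $i^\circ$, an agent can play $T$ episodes using at most $T+D$ calls to CVI so that:*

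*(a) every episode meets the hard constraints with slack $\varepsilon$;*

*(b) for each $i\le i^\circ$, the expected average total of $f_i$, with slack $\varepsilon$, is at least $\theta_i-\delta$.*

**Unknown Environments.** Now suppose that $P$ and $\mathbf R$ are unknown, that (1) holds, and that rewards are observed with each transition. Let $i^*$ be the largest $i$ for which some policy has $\Lambda(G_H)\ge i$ with probability one. Among such policies, let $p^*$ be the largest probability that $\Lambda(G_H)\ge i^*+1$.

**Theorem 6.2.** *There is a learner that does not know $i^*$, calls CVI $K+1$ times per episode, and has the following properties.*

*(a) With probability one, at most $|S|^2|A|$ episodes in its entire run have $\Lambda(G_H+\varepsilon\mathbf1)<i^*$.*

*(b) For every $T$, the expected number of episodes among the first $T$ with $\Lambda(G_H+\varepsilon\mathbf1)\ge i^*+1$ is at least*
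$$p^*T-\tilde O\big(|S|\sqrt{|A|H^3T}+|S||A|H^2\big).$$

Neither bound depends on $K$ or $\varepsilon$, and the learner never has to decide that a prefix has been tried for long enough. Both results are proved in Appendix E. Proposition 6.1 uses multiplicative weights [22]. Theorem 6.2 uses optimistic models [23] and the fact that almost-sure feasibility depends only on the support of $P$, which Castellano et al. [24] also exploit.

### 6.1 Discussion and Comparison with Other Methods

At the same normalized slack, the grid methods of [8, 9] have tables of size $(H/\varepsilon)^{O(K)}$. For fixed $\varepsilon$, CVI replaces the exponent $K$ by $\log K$ and still loses no value. Grids remain preferable when $K$ is small and $\varepsilon$ is tiny.

The guarantee of Theorem 5.2 is lexicographic. If the slack strictly improves one coordinate of the value, the order promises nothing about later coordinates. Proposition 6.1 gives a coordinatewise guarantee when one is wanted.

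CVI is a tabular, model-based method. Its constants are large, and we make no claim about its practical speed.

## 7 Conclusion

Planning with $K$ per-episode thresholds at normalized slack $\varepsilon$ takes time $N^{\Theta(\varepsilon^{-2}\log K)}$, with the lower bound conditional on Gap-ETH. Preserving the lexicographic value exactly does not raise the order of this exponent. State augmentation alone cannot achieve the same guarantee, because the agent must sometimes remember far more than the planner needs to tabulate. Whether the credit equation can be learned with function approximation is open.

## A Technical Appendix Organization

Appendix B proves the memory bound of Section 4. Appendices C and D prove the upper and lower bounds of Section 5. Appendix E proves the results of Section 6.

## B Issues with State Augmentation

**Proof of Proposition 4.1.**

*The task.* Let $\gamma=1$, $\tau=0$ and $A=\{0,1\}^d$. An episode has three parts.

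1. In each of the first $2T$ steps, the environment draws $v\in\{0,1\}^d$ uniformly and pays $(v,-v)/(4T)$. The state records the time and the latest $v$.
2. One step with zero reward leads to a fixed state.
3. The agent walks along a fixed chain for $2T$ steps, where action $y$ pays $(-y,y)/(4T)$.

Condition (1) and the bounds on $n$ and on the size hold. Let $X$ be the sum of the draws and $Y$ the sum of the actions in the third part. The thresholds are met with slack $\varepsilon$ exactly when $\|X-Y\|_\infty\le4\varepsilon T$. Replaying the draws gives $Y=X$.

*Reduction to boxes.* Suppose that a policy with $M$ memory states succeeds with probability one. Replace each of its distributions by one fixed outcome of positive probability. Every episode of the new policy had positive probability under the old one, so the new policy is deterministic and always succeeds.

At each time $t\le2T$, there are at most $2^dM$ reachable pairs $(s_t,\mu_t)$. For each pair, take the smallest box $Q=\prod_k[\mathrm{lo}_k,\mathrm{hi}_k]$ that contains the sums of all draw sequences leading to it. These boxes have two properties.

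- If $Q$ is a box at time $t<2T$ and $v\in\{0,1\}^d$, then $Q+v$ lies inside a box at time $t+1$.
- Every box at time $2T$ has side lengths at most $8\varepsilon T$, because the pair at that time determines $Y$.

*Growth of the boxes.* For $x\in\{1,\dots,T\}^d$ and $T\le t\le2T$, define
$$\psi_t(x)=\max_{Q\ni x}\sum_k\big(\mathrm{hi}_k(Q)-x_k\big)\ge0,$$
where $Q$ ranges over the boxes at time $t$. Some box contains $x$, since $x$ is a sum of $t$ draws.

For $t<2T$, let $Q$ attain the maximum, and let $v$ be the indicator vector of $\{k:x_k>\mathrm{lo}_k(Q)\}$. The corners of $Q$ are integral, so $x\in Q+v$. The first property gives
$$\psi_{t+1}(x)\ge\psi_t(x)+\|v\|_1 .$$
If $\|v\|_1<d/2$, then $x$ agrees with the lower corner of $Q$ in more than $d/2$ coordinates. Each box has at most $2^dT^{d/2}$ such points $x$.

Suppose that $M\le\frac12(T/16)^{d/2}$. Over all boxes at time $t$, these points then number at most $4^dMT^{d/2}\le T^d/2$. The average of $\psi_t$ therefore grows by at least $d/4$ per step, and $\psi_{2T}(x)\ge Td/4$ for some $x$. The second property gives $\psi_{2T}(x)\le8\varepsilon Td$. This contradicts $\varepsilon<1/32$. ∎

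## C Correctness of Credit Value Iteration

### C.1 Proof of Lemma 5.1

By (1), $\sum_ip_i\le m\sum_iw_i\le m$. Hence $\sum_i\xi_i\ge-m$, and the first term of (3) is nonnegative. The products are positive because $|\lambda\xi_ie_{i,k}|\le1/2$. At time zero, $\Phi=\frac1{16}+\frac{2K}{32K}=\frac18$.

The potential is affine in the newest $\xi$, and $(1-p)(-p)+p(1-p)=0$. This proves (a).

For (b), step $i$ adds $mw_i+\xi_i$ copies of $e_i$ to the summary. Therefore
$$|c(h)|\le m+\sum_i\xi_i,\qquad z(c(h))-G_t=\frac1m\sum_i\xi_ie_i .$$
Assume $\Phi(h)<1$. The first term of (3) gives $\sum_i\xi_i<15m$, so $|c(h)|<16m$. Since $\xi_i^2\le b_i+p_i=\xi_i+2p_i$, we also have $\sum_i\xi_i^2\le17m$.

Each product in (3) is less than $32K$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain, for every $k$ and $\sigma$,
$$\sigma\lambda\sum_i\xi_ie_{i,k}-17\lambda^2m\le\ln(32K).$$
Thus
$$\|z(c(h))-G_t\|_\infty\le17\lambda+\frac{\ln(32K)}{\lambda m}\le\frac\varepsilon4+\frac\varepsilon4 .\qquad∎$$

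In particular, if $\Phi(h^b)<1$, the size cap is inactive and the table update $c(h)^b$ equals $c(h^b)$.

### C.2 The Table Dominates the Optimum

**Lemma C.1.** *Let $h$ be an annotated history of length $t$ that ends in $s$ with accumulated reward $G_t$. If $j$ is an integer with $J\Phi(h)+H-t\le j<J$, then $W_t(s,c(h),j)\succeq V_t(s,G_t)$.*

*Proof.* The hypothesis implies $\Phi(h)<1$, so the table entry exists. We use backward induction on $t$. Both sides vanish at $t=H$.

Let $t<H$, and let $a$ attain the maximum in (2). Fix $s'$ with $P(s,a,s')>0$, and let $G_{t+1}$ be the accumulated reward after this transition. Define
$$j_b=\min\big\{J,\ \lceil J\Phi(h^b)\rceil+H-t-1\big\}.$$
Then $j_b\le J\Phi(h^b)+H-t$. By Lemma 5.1(a),
$$(1-p)j_0+pj_1\le J\Phi(h)+H-t\le j,$$
so $(j_0,j_1)$ is a split of $j$.

Consider an outcome $b$ that is not waived. It satisfies $J\Phi(h^b)+H-(t+1)\le j_b<J$, so the induction hypothesis applies to $h^b$. Also $\Phi(h^b)<1$, so Lemma 5.1(b) gives $z(c(h^b))+\frac\varepsilon2\mathbf1\ge G_{t+1}$. By monotonicity, the bracket in (4) is at least
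$$u_t(s,a,s',G_{t+1})+V_{t+1}(s',G_{t+1}).$$
This bound holds for the minimum over such $b$, and hence for the maximum over splits. Averaging over $s'$ and comparing with (2) proves the claim. ∎

At time zero, $J\Phi+H=3H/2\le2H<J$. Lemma C.1 therefore gives $W\succeq V_0(s_0,0)=\max_{\pi'}U_0(\pi')$.

### C.3 The Policy Dominates the Table

**Lemma C.2.** *Throughout every possible execution of Algorithm 1, $j/J+\Phi(h)<1$. From any pair $(h,j)$ reached at time $t$, the expected remaining utility with slack $\varepsilon$ is at least $W_t(s_t,c(h),j)$.*

*Proof.* Initially $j/J+\Phi(h)=5/8$. Suppose that the invariant holds before a step. Whatever successor occurs, the split inequality and Lemma 5.1(a) give
$$\min_b\Big(\frac{j_b}J+\Phi(h^b)\Big)\le\frac{(1-p)j_0+pj_1}J+\Phi(h)\le\frac jJ+\Phi(h)<1 .$$
So the invariant is preserved. Both of its terms are nonnegative, so the chosen outcome has $j_b<J$ and $\Phi(h^b)<1$. In particular, the next table entry exists.

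We prove the second claim by backward induction. It is trivial at $t=H$. For $t<H$, let $a$ be the stored action, fix a possible successor $s'$, and let $b$ be the chosen outcome. Lemma 5.1(b) gives
$$G_{t+1}+\varepsilon\mathbf1\ge z(c(h^b))+\tfrac\varepsilon2\mathbf1 .$$
By monotonicity and the induction hypothesis, the expected remaining utility given $s'$ is at least the bracket in (4) for this $b$. The outcome is not waived, so this bracket is at least the minimum in (4) for the stored split. The stored splits and action attain the maxima in (4). Averaging over $s'$ completes the induction. ∎

At $t=0$, Lemma C.2 gives $U_\varepsilon(\pi)\succeq W$.

### C.4 Running Time

There are at most $(n+1)^{16m}$ summaries, so the table has at most $H|S|J(n+1)^{16m}$ entries. Each entry examines $O(|A||S|J^2)$ brackets. Since $m=O(\varepsilon^{-2}\log K)$, the operation count follows.

For rational data, let $Q$ be a common denominator of the transition probabilities. Let $Q'$ be the product of the denominators of all evaluated utilities. Every coordinate of a table entry is an integer multiple of $1/(Q^HQ')$, and its magnitude is at most $H$ times the largest magnitude of an evaluated utility. Its bit length thus obeys a bound of the same form as the operation count.

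During execution, the agent stores only the summary, the credit, and the $2K+1$ rational terms of (3). This completes the proof of Theorem 5.2. ∎

## D Optimality of the Exponent

**Proof of Theorem 5.4.** Put $\rho=\eta/(12d_0)$ and $\varepsilon_0=\rho/4$. For $\varepsilon\le\varepsilon_0$, let $g=\lfloor(\rho/4\varepsilon)^2\rfloor$. Then
$$g\ge\frac{\rho^2}{32\varepsilon^2},\qquad \frac{\rho}{4\sqrt g}\ge\varepsilon .$$
Take a Gap-ETH formula with $L\ge g^3$ clauses. Set $\ell=\lceil\sqrt{L/g}\,\rceil$ and $q=g\ell$, so that $\ell\ge g$ and $L\le g\ell^2\le4L$.

*Groups.* Divide the clauses into $q$ groups of size at most $\ell$, indexed by $(i,j)\in[\ell]\times[g]$. Divide the at most $3L$ variables into $q$ groups of size at most $3\ell$. For each occurrence of a variable in a clause, join their two groups by an edge. This bipartite multigraph has degree at most $3d_0\ell$. By König's edge-coloring theorem, its edges can be partitioned in polynomial time into $3d_0\ell$ matchings.

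*The MOMDP.* The agent visits the groups in a fixed order, with $H=2q$ and $\gamma=1$. At a variable group, it assigns values to the variables. At a clause group, it picks a satisfying local assignment for each clause separately. At most $8^\ell$ actions are needed. Each edge thus receives one bit from its clause end and one from its variable end.

There is one objective, with threshold $0$, for each matching $F$ and each pair of sign vectors $\alpha\in\{\pm1\}^\ell$ and $\beta\in\{\pm1\}^g$. If $F$ has an edge at clause group $(i,j)$, that edge contributes two rewards to this objective:

- $\alpha_i\beta_j/(2q)$ times the clause's bit, paid at the clause group;
- $-\alpha_i\beta_j/(2q)$ times the variable's bit, paid at the variable group.

Since $F$ is a matching, each reward vector has norm at most $1/(2q)$, and (1) holds. The return of the objective is
$$\frac1{2q}\sum_{i,j}\alpha_i\beta_jv^F_{ij}.$$
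Here $v^F_{ij}\in\{0,\pm1\}$ is the difference between the two bits on the edge of $F$ at $(i,j)$, or $0$ if there is no such edge.

*Satisfiable formulas.* Following a satisfying assignment makes every return zero, so all thresholds are met.

*Formulas far from satisfiable.* Fix any episode. Its variable assignment violates at least $\eta L$ clauses, and each violated clause has an edge whose two bits differ. For some matching $F$, the array $v^F$ therefore has at least $\eta L/(3d_0\ell)\ge\rho q$ nonzero entries.

Let $k_i\le g$ be the number of nonzero entries in row $i$. For uniform $\beta$, let $Z_i=\sum_j\beta_jv^F_{ij}$. Then $\mathbb EZ_i^2=k_i$ and $\mathbb EZ_i^4\le3k_i^2$. Hölder's inequality gives
$$\mathbb E|Z_i|\ge\sqrt{k_i/3}\ge k_i/\sqrt{3g}.$$
Hence some $\beta$ has $\sum_i|Z_i|\ge\rho q/\sqrt{3g}$. Choose $\alpha$ so that $\alpha_iZ_i=-|Z_i|$ for every $i$. The return of objective $(F,\alpha,\beta)$ is at most
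$$-\frac{\rho}{2\sqrt{3g}}<-\frac\rho{4\sqrt g}\le-\varepsilon .$$

*Size.* We have $K=3d_0\ell\,2^{\ell+g}$. Since $g\le\ell$, the quantities $K$ and $N$ and the construction time are all $2^{O(\ell)}$, with constants independent of $\varepsilon$. An algorithm as in the theorem would thus decide the formula in time
$$2^{O(\ell)}+2^{O(\kappa\ell^2/\varepsilon^2)}=2^{O(\sqrt L)}+2^{O(\kappa L)},$$
because $\ell^2/\varepsilon^2\le32g\ell^2/\rho^2\le128L/\rho^2$. For a sufficiently small $\kappa$, independent of $\varepsilon$, this contradicts Gap-ETH. ∎

## E Using Credit Value Iteration in RL

### E.1 Proof of Proposition 6.1

The agent keeps weights $\omega_1,\dots,\omega_D$, initially $1$, and a prefix length $I$, initially $D$. Before each episode, it calls CVI with a utility of two coordinates. The first is minus the number of hard-constraint violations, and the second is $\sum_{i\le I}\omega_if_i$.

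If the second coordinate of $W$ is below $\sum_{i\le I}\omega_i\theta_i$, the agent decreases $I$ by one and calls CVI again. Otherwise it plays the returned policy. Let $F_i$ be the realized total of $f_i$ with slack $\varepsilon$. The agent then multiplies each $\omega_i$ by $1+\frac\delta2(\theta_i-F_i)$.

The hard constraints are feasible, so all three vectors in Theorem 5.2 have first coordinate $0$. This proves (a), and it shows that their second coordinates are ordered.

When $I=i^\circ$, the left inequality of Theorem 5.2 shows that the test passes. Hence $I\ge i^\circ$ always, and there are at most $T+D$ calls.

The right inequality shows that $\sum_{i\le I}\omega_i(\theta_i-F_i)$ has nonpositive conditional expectation in every episode. Decreasing $I$ only removes positive terms, so $\sum_{i\le I}\omega_i$ is a supermartingale. For $i\le i^\circ$, Jensen's inequality gives $\mathbb E\ln\omega_i\le\ln D$ after $T$ episodes. Using $\ln(1+x)\ge x-x^2$, we get
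$$\frac\delta2\,\mathbb E\sum_{\text{episodes}}(\theta_i-F_i)-\frac{\delta^2T}4\le\ln D .$$
The expected average shortfall is thus at most $\delta/2+2\ln D/(\delta T)\le\delta$. ∎

### E.2 Proof of Theorem 6.2

*The learner.* Before episode $\nu$, let $v(s,a)$ be the number of earlier visits to $(s,a)$. The learner builds a model in which visited pairs have their empirical transition probabilities and observed rewards. Unvisited pairs lead with zero reward to a new terminal state $\top$. Every possible episode of the model consists of a possible history of the true MOMDP followed by zero rewards, so the model satisfies (1).

Define the bonus
$$\beta(s,a)=\min\Big\{1,\sqrt{L_\nu/v(s,a)}\Big\},\qquad L_\nu=|S|+\ln(|S||A|H\nu^3),$$
with $\beta=1$ at unvisited pairs and $\beta=0$ at $\top$. Rounding $\beta$ up to a rational in $[0,1]$, within a factor of two, changes only constants.

Let $E_i$ be the event that $s_H=\top$ or $\Lambda(G_H)\ge i$. For each $i\in\{0,\dots,K\}$, the learner runs CVI in the model with the monotone utility whose episode total is
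$$\Big(\mathbb 1_{E_i},\ \ \mathbb 1_{E_{i+1}}+\sum_{t<H}\beta(s_t,a_t)\Big).$$
Let $\hat\imath$ be the largest $i$ for which $W$ has first coordinate $1$. The index $i=0$ always qualifies. The learner follows the corresponding policy $\pi$. If it sees a new transition, it acts arbitrarily for the rest of the episode.

*Proof of (a).* Let $\pi^*$ be a policy that attains $i^*$ and $p^*$. In the model, each episode of $\pi^*$ either reaches $\top$ or also has positive probability under $\pi^*$ in the true MOMDP. So $E_{i^*}$ holds surely in the model, and Theorem 5.2 gives $\hat\imath\ge i^*$.

Suppose that a real episode contains no new triple $(s,a,s')$. It then has positive probability under $\pi$ in the model, and it avoids $\top$. Theorem 5.2 gives $\Lambda(G_H+\varepsilon\mathbf1)\ge\hat\imath\ge i^*$. At most $|S|^2|A|$ episodes contain a new triple.

*Proof of (b).* Apply Hoeffding's inequality with a union bound over subsets of $S$, state-action pairs, and sample sizes up to $H\nu$. With probability at least $1-\nu^{-2}$, every transition distribution of the model is within total variation $\beta(s,a)$ of the true one. Assume that this event holds.

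For a policy $\pi'$, let $B(\pi')$ and $\hat B(\pi')$ be its expected total bonus in the true MOMDP and in the model. Couple the two runs maximally at each step. They separate with probability at most $\min\{B(\pi'),\hat B(\pi')\}$. The total bonus is at most $H$, so $\hat B(\pi')\le(H+1)B(\pi')$.

Let $p_\nu$ and $\hat p_\nu$ be the probabilities of $E_{i^*+1}$, with slack $\varepsilon$, under $\pi$ in the true MOMDP and in the model. The coupling gives $\hat p_\nu\le p_\nu+B(\pi)$. There are two cases.

- If $\hat\imath>i^*$, then $\hat p_\nu=1\ge p^*$.
- If $\hat\imath=i^*$, the model values $U_0(\pi^*)\preceq U_\varepsilon(\pi)$ both have first coordinate $1$. Comparing their second coordinates, and using the coupling for $\pi^*$, gives
$$p^*\le\Pr\nolimits_{\text{model},\,\pi^*}(E_{i^*+1})+\hat B(\pi^*)\le\hat p_\nu+\hat B(\pi).$$

In both cases, $p^*-p_\nu\le(H+2)B(\pi)$.

It remains to sum the bonuses. At the $j$-th visit to a pair, the count used in its bonus is at least $j-H$. A pair visited $V$ times in the first $T$ episodes therefore contributes at most $H+2\sqrt{L_TV}$. By Cauchy–Schwarz, the total realized bonus is at most
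$$H|S||A|+2\sqrt{L_T|S||A|HT}.$$
Multiplying by $H+2$, and adding $\sum_\nu\nu^{-2}<2$ for the episodes in which the confidence event fails, proves (b). ∎
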